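\documentclass[conference]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,cite}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{plain}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\begin{document}

\title{A Cascade Proof of Ultimate Boundedness for Approximate Optimal Unicycle Path-Following on a Compact Domain}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The stability theorem of Walters, Kamalapurkar, Andrews, and Dixon for an actor-critic path-following controller is revisited. Their setting is retained: a continuously differentiable value function, a compact approximation domain, uniformly informative sample points, and a projected actor update. The critic error, the actor error, and the path-following error are bounded one after another, each by completing one square. The argument shows that these errors and the policy error are uniformly ultimately bounded (UUB) along solutions that remain in the approximation domain. The two gain conditions of the original theorem are not needed, and the bounds on the weights and the policy have explicit exponential transients. The same estimates give a sufficient condition for a solution to remain in the domain.
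\end{abstract}

\section{Introduction}

A path-following controller steers a vehicle onto a curve and along it at a prescribed speed, without fixing when each point is reached. For a unicycle, the error can be measured from a virtual target that moves along the curve \cite{Lapierre}. The result in \cite{Walters} combines such a target with approximate dynamic programming. A critic learns the value function by concurrent learning (cf. \cite{Chowdhary,Regulation}), and an actor that follows the critic supplies the control. Theorem 1 of \cite{Walters} states that, under two gain conditions, the path-following error and the policy error are uniformly ultimately bounded (UUB). The state is assumed there to stay in a compact set, and the size of that set is discussed in a subsequent remark.

The proof in \cite{Walters} adds the value function to the squared weight errors. It expands the Bellman error, dominates the cross terms by means of the gain conditions, and applies \cite[Theorem 4.18]{Khalil}. The class $\mathcal{K}$ bounds required by that theorem are taken from a lemma in \cite{Tracking}. The same composite construction is used for regulation in \cite{Regulation} and for station keeping in \cite{Station}, where a condition on the radius of the compact set is part of the theorem.

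Estimates for individual components of an actor-critic scheme are also known. The critic error is treated as a perturbed linear system in \cite{Vamvoudakis,Bhasin,Tracking}. In \cite{Osinenko}, the critic error is bounded under a given stabilizing policy, and the perturbation is shown to depend on that policy. Separate boundedness statements for the networks of a different architecture appear in \cite{Aqabakee}. Passing a bound from one subsystem to the next is the cascade idea of input-to-state stability \cite{Sontag}, and completing the square in the Hamilton-Jacobi-Bellman (HJB) equation is classical (cf. \cite{Sepulchre}).

In this paper, these ideas are combined into a short proof of the theorem in \cite{Walters}. The vehicle and the actor force the critic error only through the Bellman error of the ideal weights. Because the actor is projected, that quantity is bounded on the compact set before anything is known about the critic. The feedback loop can therefore be cut at the critic, which leaves three scalar differential inequalities to be integrated in order. The proof needs no composite Lyapunov function, expansion of the Bellman error, class $\mathcal{K}$ bounds, or general boundedness theorem. It applies for all positive gains to every solution that satisfies the sampling assumption and stays in the compact set, and it gives a sufficient condition for staying there. An example shows that some restriction of this kind is unavoidable.

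\section{Vehicle Model}

The model and the controller are those of \cite{Walters}. Let $e\triangleq[s\;\;y\;\;\theta]^{T}$ contain the tangential, normal, and heading errors of the unicycle relative to the virtual target. The arc length $s_{p}$ of the target obeys $\dot{s}_{p}=v_{des}\cos\theta+k_{1}s$ and is represented by $\phi\triangleq\tanh(k_{2}s_{p})$, where $k_{1},k_{2}>0$. The desired speed $v_{des}>0$ and the path curvature $\kappa$ are functions of $\phi$. If $v$ and $w$ are the linear and angular velocities of the vehicle, the input is $u\triangleq[v-v_{des}\;\;w-\kappa v_{des}]^{T}$. The state $\zeta\triangleq[e^{T}\;\;\phi]^{T}$ then satisfies
\begin{equation}
\dot{\zeta}=f(\zeta)+g(\zeta)u,\label{eq:dyn}
\end{equation}
where
\[
f\triangleq\begin{bmatrix}\kappa y\dot{s}_{p}-k_{1}s\\
v_{des}\sin\theta-\kappa s\dot{s}_{p}\\
\kappa(v_{des}-\dot{s}_{p})\\
k_{2}(1-\phi^{2})\dot{s}_{p}
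\end{bmatrix},\qquad g\triangleq\begin{bmatrix}\cos\theta & 0\\
\sin\theta & 0\\
0 & 1\\
0 & 0
\end{bmatrix}.
\]
The set $X\triangleq\mathbb{R}^{3}\times[-1,1]$ is invariant. As in \cite{Walters}, $f$ is taken to be locally Lipschitz on it.

\section{Formulation of Optimal Control Problem}

Let $Q$ and $R$ be symmetric positive definite matrices, and write $\|u\|_{R}^{2}\triangleq u^{T}Ru$. The local cost and the value function are
\[
r(\zeta,u)\triangleq e^{T}Qe+\|u\|_{R}^{2},\qquad V(\zeta(0))\triangleq\min_{u}\int_{0}^{\infty}r\,dt.
\]
Fix a compact set $\chi\subset X$ that contains the origin, and let $\partial\chi$ be its boundary relative to $X$. For the tube $\{\zeta\in X:\|e\|\leq a\}$, this boundary is $\{\|e\|=a\}$.

Following \cite{Walters}, the minimum is assumed to exist, and $V$ is assumed to be continuously differentiable. Differentiability is only needed near $\chi$. With a prime denoting $\partial/\partial\zeta$, the HJB equation and the optimal policy are
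\begin{equation}
V'(f+gu^{*})=-r(\zeta,u^{*}),\qquad u^{*}=-\tfrac{1}{2}R^{-1}g^{T}V'^{T}.\label{eq:hjb}
\end{equation}

\section{Approximate Solution}

\begin{assumption}
\label{as:nn}On a neighborhood of $\chi$, $V=W^{T}\sigma+\epsilon$, where $W\in\mathbb{R}^{L}$ is constant, and the basis $\sigma:X\to\mathbb{R}^{L}$ and the reconstruction error $\epsilon$ are continuously differentiable.
\end{assumption}

The critic and actor estimates of $W$ are $\hat{W}_{c}$ and $\hat{W}_{a}$, with errors $\tilde{W}_{c}\triangleq W-\hat{W}_{c}$ and $\tilde{W}_{a}\triangleq W-\hat{W}_{a}$. The input applied to (\ref{eq:dyn}) is
\begin{equation}
\hat{u}\triangleq-\tfrac{1}{2}R^{-1}g^{T}\sigma'^{T}\hat{W}_{a}.\label{eq:policy}
\end{equation}
The regressor, its normalization, and the Bellman error are
\begin{gather*}
\omega\triangleq\sigma'(f+g\hat{u}),\qquad p\triangleq\sqrt{1+\omega^{T}\omega},\\
\delta\triangleq r(\zeta,\hat{u})+\omega^{T}\hat{W}_{c}.
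\end{gather*}
A subscript $j$ denotes evaluation at $\zeta_{j}$ with the current weights, where $\zeta_{1},\dots,\zeta_{N}\in\chi$ are fixed sample points and $\zeta_{0}\triangleq\zeta(t)$.

\begin{assumption}
\label{as:rank}There is a constant $\underline{c}>0$ such that $\sum_{j=1}^{N}\omega_{j}\omega_{j}^{T}/p_{j}\geq\underline{c}I$ at all times along the solutions considered.
\end{assumption}

Assumption \ref{as:rank} is the rank condition of \cite{Walters} in the uniform form used there, and $\underline{c}$ is the constant that appears in (\ref{eq:gains}) below. Given positive gains $\eta_{c1}$, $\eta_{c2}$, and $\eta_{a}$, set $\eta_{0}\triangleq\eta_{c1}$ and $\eta_{j}\triangleq\eta_{c2}/N$ for $j\geq1$. The update laws are
\begin{align}
\dot{\hat{W}}_{c} & =-\sum_{j=0}^{N}\frac{\eta_{j}}{p_{j}}\omega_{j}\delta_{j},\label{eq:critic}\\
\dot{\hat{W}}_{a} & =\mathrm{proj}\{-\eta_{a}(\hat{W}_{a}-\hat{W}_{c})\}.\label{eq:actor}
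\end{align}
The smooth projection is continuous and has two standard properties \cite[Appendix E]{Krstic}, both of which are also used in \cite{Walters}. First, it keeps $\hat{W}_{a}$ in a compact set $\Omega$ that contains $W$ and $\hat{W}_{a}(0)$. Second,
\begin{equation}
\tilde{W}_{a}^{T}\mathrm{proj}\{\xi\}\geq\tilde{W}_{a}^{T}\xi,\qquad\forall\xi\in\mathbb{R}^{L}.\label{eq:proj}
\end{equation}

\section{Stability Analysis}

Let $Z\triangleq[e^{T}\;\;\tilde{W}_{c}^{T}\;\;\tilde{W}_{a}^{T}]^{T}$. A signal is UUB if it obeys a bound that is independent of the initial condition, after a time that depends only on a bound for $\|Z(0)\|$. The closed loop is autonomous, so the initial time is taken to be zero. Under the standing hypothesis $\zeta(t)\in\chi$, Theorem 1 of \cite{Walters} asserts that $Z$ and $\tilde{u}\triangleq\hat{u}-u^{*}$ are UUB if Assumptions \ref{as:nn} and \ref{as:rank} hold and
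\begin{equation}
\underline{q}>\frac{\gamma}{2},\qquad\frac{\eta_{c2}\underline{c}}{N}>\frac{\eta_{a}+\gamma}{2}.\label{eq:gains}
\end{equation}
Here $\underline{q}I\leq Q$, $\gamma\triangleq\eta_{c1}L_{f}\sup\|\epsilon'\|$, and $L_{f}$ is a Lipschitz constant of $f$ on $\chi$. This assertion is proved below without (\ref{eq:gains}).

The first lemma introduces the function that measures the path-following error. Its only purpose is to show that the final bound on $e$ is small when the bound on $\tilde{u}$ is small.

\begin{lem}
\label{lem:size}For $\mu>0$, let
\begin{align*}
\ell(\mu) & \triangleq\max\{V(\zeta):\zeta\in\chi,\;e^{T}Qe\leq\mu\},\\
B(\mu) & \triangleq\max\{\|e\|:\zeta\in\chi,\;V(\zeta)\leq\ell(\mu)\}.
\end{align*}
Then $V$ vanishes exactly where $e=0$, and $\ell(\mu)$ and $B(\mu)$ tend to zero with $\mu$.
\end{lem}
\begin{IEEEproof}
If $e(0)=0$, the input $u=0$ keeps $e=0$ at no cost. If $e(0)\neq0$, the optimal trajectory has $r>0$ on an initial interval, so $V>0$. Now let $\mu\to0$. Since $\chi$ is compact, the maximizers defining $\ell(\mu)$ accumulate only where $e=0$; hence, $\ell(\mu)\to0$. The maximizers defining $B(\mu)$ then accumulate only where $V=0$; hence, $B(\mu)\to0$.
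\end{IEEEproof}

Let $\Delta\triangleq r(\zeta,\hat{u})+\omega^{T}W$ be the Bellman error of the ideal critic, so that
\begin{equation}
\delta=\Delta-\omega^{T}\tilde{W}_{c}.\label{eq:split}
\end{equation}
The function $\Delta$ does not involve $\hat{W}_{c}$, and it is continuous in $(\zeta,\hat{W}_{a})$ on the compact set $\chi\times\Omega$. With $G\triangleq gR^{-1}g^{T}$, define
\begin{gather*}
\lambda\triangleq\frac{\eta_{c2}\underline{c}}{N},\qquad\nu\triangleq\min\left\{ \lambda,\frac{\eta_{a}}{2}\right\} ,\\
\rho\triangleq\frac{\eta_{c1}+\eta_{c2}}{\lambda}\max_{\chi\times\Omega}\Delta^{2},\\
\beta\triangleq\tfrac{1}{2}\max_{\chi}\|\sigma'G\sigma'^{T}\|,\qquad D\triangleq\beta\rho+\tfrac{1}{2}\max_{\chi}\epsilon'G\epsilon'^{T}.
\end{gather*}
Fix any margin $h>0$, and abbreviate $\ell(D+h)$ to $\ell$. The initial condition enters only through
\begin{align*}
m & \triangleq\max\{\|\tilde{W}_{c}(0)\|^{2},\|\tilde{W}_{a}(0)\|^{2}\},\\
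\bar{V} & \triangleq\max\{V(\zeta(0)),\ell\}+2\beta m/\nu.
\end{align*}

\begin{thm}
\label{thm:main}Let Assumptions \ref{as:nn} and \ref{as:rank} hold, and let $\eta_{c1},\eta_{c2},\eta_{a}>0$. Consider a maximal solution of (\ref{eq:dyn}) and (\ref{eq:policy})--(\ref{eq:actor}) with $\zeta(0)\in\chi$ and $\hat{W}_{a}(0)\in\Omega$. Suppose that either

(i) $\zeta(t)\in\chi$ for as long as the solution exists, or

(ii) $\bar{V}<\min_{\partial\chi}V$.

\noindent Then the solution exists and satisfies $\zeta(t)\in\chi$ for all $t\geq0$, and
\begin{align}
\|\tilde{W}_{c}(t)\|^{2} & \leq\rho+m\exp(-\nu t),\label{eq:bc}\\
\|\tilde{W}_{a}(t)\|^{2} & \leq\rho+2m\exp(-\nu t),\label{eq:ba}\\
\|\tilde{u}(t)\|_{R}^{2} & \leq D+2\beta m\exp(-\nu t),\label{eq:bu}\\
\|e(t)\| & \leq B(D+h)\quad\text{if }t>2\bar{V}/h.\label{eq:be}
\end{align}
In particular, $Z$ and $\hat{u}-u^{*}$ are UUB.
\end{thm}
\begin{IEEEproof}
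The first three steps take place on any interval $[0,t_{1}]$ on which $\zeta\in\chi$. They use the inequality
\begin{equation}
2a^{T}(b-a)\leq\|b\|^{2}-\|a\|^{2},\label{eq:square}
\end{equation}
which is a rearrangement of $\|b-a\|^{2}\geq0$.

\emph{Step 1 (critic).} Put $x_{j}\triangleq\omega_{j}^{T}\tilde{W}_{c}$. From (\ref{eq:critic}) and (\ref{eq:split}),
\begin{equation}
\frac{d}{dt}\|\tilde{W}_{c}\|^{2}=\sum_{j=0}^{N}\frac{\eta_{j}}{p_{j}}\,2x_{j}(\Delta_{j}-x_{j}).\label{eq:dc}
\end{equation}
By (\ref{eq:square}), the sum is at most $\sum_{j}\eta_{j}(\Delta_{j}^{2}-x_{j}^{2})/p_{j}$. Since $p_{j}\geq1$, Assumption \ref{as:rank} bounds this by $\lambda\rho-\lambda\|\tilde{W}_{c}\|^{2}$. Thus $(\|\tilde{W}_{c}\|^{2}-\rho)\exp(\lambda t)$ is nonincreasing, which gives (\ref{eq:bc}).

\emph{Step 2 (actor).} From (\ref{eq:actor}), (\ref{eq:proj}), and (\ref{eq:square}),
\begin{align}
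\frac{d}{dt}\|\tilde{W}_{a}\|^{2} & \leq2\eta_{a}\tilde{W}_{a}^{T}(\tilde{W}_{c}-\tilde{W}_{a})\label{eq:da}\\
 & \leq\eta_{a}\big(\|\tilde{W}_{c}\|^{2}-\|\tilde{W}_{a}\|^{2}\big).\nonumber
\end{align}
By (\ref{eq:bc}) and $2\nu\leq\eta_{a}$, the function $z\triangleq\|\tilde{W}_{a}\|^{2}-\rho-2m\exp(-\nu t)$ satisfies $\dot{z}\leq-\eta_{a}z$. Since $z(0)\leq0$, (\ref{eq:ba}) holds. Subtracting the policies in (\ref{eq:policy}) and (\ref{eq:hjb}) yields
\begin{equation}
\tilde{u}=\tfrac{1}{2}R^{-1}g^{T}(\sigma'^{T}\tilde{W}_{a}+\epsilon'^{T}).\label{eq:ut}
\end{equation}
Hence, $\|\tilde{u}\|_{R}^{2}\leq\beta\|\tilde{W}_{a}\|^{2}+\frac{1}{2}\epsilon'G\epsilon'^{T}$, and (\ref{eq:bu}) follows.

\emph{Step 3 (vehicle).} By (\ref{eq:hjb}), $V'g=-2u^{*T}R$ and
\begin{align}
\dot{V} & =-e^{T}Qe-\|u^{*}\|_{R}^{2}-2u^{*T}R\tilde{u}\label{eq:dv}\\
 & \leq-e^{T}Qe+\|\tilde{u}\|_{R}^{2}.\nonumber
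\end{align}
Write $V(t)$ for $V(\zeta(t))$, and suppose that $V(t)>\ell$. Let $\tau\geq0$ be the smallest time such that $V>\ell$ on $(\tau,t]$, so that $\tau=0$ or $V(\tau)=\ell$. On this interval, $e^{T}Qe>D+h$ by the definition of $\ell$, and (\ref{eq:bu}) gives
\begin{equation}
\dot{V}(\varsigma)\leq-h+2\beta m\exp(-\nu\varsigma),\qquad\varsigma\in(\tau,t].\label{eq:drop}
\end{equation}
Integration yields $V(t)\leq\bar{V}-h(t-\tau)$. Therefore, $V(t)\leq\bar{V}$ and $t-\tau\leq\bar{V}/h$. Also, $\tau\leq\bar{V}/h$. Otherwise, $2\beta m\exp(-\nu\tau)\leq2\beta m/(\nu\tau)<h$, and (\ref{eq:drop}) would give $V(t)\leq V(\tau)=\ell$. It follows that $V\leq\bar{V}$ throughout, and that $V(t)>\ell$ is possible only for $t\leq2\bar{V}/h$. This proves (\ref{eq:be}).

\emph{Step 4 (continuation).} To leave $\chi$, the state must reach $\partial\chi$ for a first time, and $V\leq\bar{V}$ at that time by Step 3. Thus (ii) implies (i). Under (i), the bounds (\ref{eq:bc}) and (\ref{eq:ba}) keep $(\zeta,\hat{W}_{c},\hat{W}_{a})$ in a compact set. The solution is therefore global, and the continuous functions $\hat{u}$, $\delta$, $\dot{\zeta}$, $\dot{\hat{W}}_{c}$, and $\dot{\hat{W}}_{a}$ of these variables are bounded. Finally, $\rho$, $D$, and $B(D+h)$ do not depend on the initial condition, while $m\leq\|Z(0)\|^{2}$ and $\bar{V}\leq\max_{\chi}V+2\beta m/\nu$. Hence, (\ref{eq:bc})--(\ref{eq:be}) show that $Z$ and $\tilde{u}$ are UUB.
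\end{IEEEproof}

Case (i) contains Theorem 1 of \cite{Walters}, and case (ii) replaces the hypothesis on the trajectory by an inequality on the data. The remarks below discuss these two cases and are not part of the proof.

\begin{rem}
Adding $r(\zeta,\hat{u})$ to the equality in (\ref{eq:dv}) shows that $\Delta=\|\tilde{u}\|_{R}^{2}-\epsilon'(f+g\hat{u})$. For example, if the basis is exact and $\|\tilde{W}_{a}\|\leq d$ on $\Omega$, the limiting weight error is at most $\sqrt{\rho}\leq\beta d^{2}\sqrt{(\eta_{c1}+\eta_{c2})/\lambda}$, whereas projection alone gives $d$. If $\chi$ is a tube, Lemma \ref{lem:size} gives $\max\{V(\zeta(0)),\ell\}<\min_{\partial\chi}V$ whenever $\|e(0)\|$ and $D+h$ are small enough. Multiplying the three gains by a common factor multiplies $\nu$ by that factor and leaves $D$ unchanged. Condition (ii) then holds for any given initial weights once the factor is large, provided Assumption \ref{as:rank} continues to hold with the same $\underline{c}$.
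\end{rem}

\begin{rem}
Some confinement hypothesis is needed even when (\ref{eq:gains}) holds. Take a straight path, a constant $v_{des}$, and any $\chi$ near which $V$ has the assumed regularity (cf. \cite{Lukes} for regularity near $e=0$). Let $L=N=1$, $\sigma=\phi$, $W=0$, $\epsilon=V$, and $\zeta_{1}=0$. Then $\omega_{1}=k_{2}v_{des}\neq0$, so both assumptions hold, and so does (\ref{eq:gains}) for small $\eta_{c1}$ and large $\eta_{c2}$. However, $\sigma'g=0$ forces $\hat{u}=0$. The heading error is constant and $\dot{y}=v_{des}\sin\theta(0)$, so $y$ is unbounded for arbitrarily small $\theta(0)\neq0$.
\end{rem}

\begin{rem}
In \cite[Remark 1]{Walters}, hypothesis (i) is addressed by taking $\chi$ large enough to enclose a sublevel set of $V_{L}\triangleq V+\frac{1}{2}\|\tilde{W}_{c}\|^{2}+\frac{1}{2}\|\tilde{W}_{a}\|^{2}$. Since the level depends on suprema over $\chi$, this is a condition on $\chi$, as is (ii). That test remains available here. Let $\iota_{c}$, $\iota_{a}$, and $\iota$ be upper bounds on $\chi\times\Omega$ for $\sum_{j}\eta_{j}|\Delta_{j}|-\gamma\|e\|$, $\|\sigma'gu^{*}\|$, and $\frac{1}{4}\epsilon'G\epsilon'^{T}$, respectively; these are the roles of the constants so named in \cite{Walters}. Write $c\triangleq\|\tilde{W}_{c}\|$ and $a\triangleq\|\tilde{W}_{a}\|$. Since $\|\omega_{j}\|\leq p_{j}$ and $-\|u^{*}\|_{R}^{2}-\epsilon'gu^{*}\leq\iota$, (\ref{eq:dc})--(\ref{eq:dv}) give
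\begin{align*}
\dot{V}_{L}\leq{} & -\underline{q}\|e\|^{2}-\lambda c^{2}-\eta_{a}a^{2}+\gamma\|e\|c+\eta_{a}ac\\
 & +\iota_{c}c+\iota_{a}a+\iota.
\end{align*}
Under (\ref{eq:gains}), the quadratic part is negative definite. Let $K$ be any radius such that the right-hand side is negative for $\|Z\|>K$. While $\zeta\in\chi$,
\[
V\leq V_{L}\leq\max\Big\{ V_{L}(0),\max_{\zeta\in\chi,\,\|Z\|\leq K}V_{L}\Big\} .
\]
If this number is below $\min_{\partial\chi}V$, then (i) holds as in Step 4, and Theorem \ref{thm:main} applies. No general ordering is claimed between the two tests, or between the numerical bounds of the two analyses.
\end{rem}

\section{Conclusion}

The boundedness theorem of \cite{Walters} is proved by estimating the critic, the actor, and the vehicle in turn. For solutions that remain in the approximation domain, uniformly informative samples and a projected actor suffice, whatever the positive adaptation gains. The same estimates give exponential transients for the weights and the policy, together with a sufficient condition for confinement.

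The limitations of the original setting remain. The result is regional, its constants involve the unknown value function, and Assumption \ref{as:rank} depends on the actor weights. In addition, regularity of $f$ at $\phi=\pm1$ requires the curvature and the desired speed to have limits at both ends of the path.

\end{document}
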